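# Manifold estimation in heavy clutter: minimax rates and a polynomial-time algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of a smooth manifold from a point cloud consisting mostly of uniform clutter is studied. On average, only $m$ of the $n$ observations lie on the manifold, which has dimension $k$, codimension $r$ and Hölder smoothness $\beta\ge2$. We determine the minimax Hausdorff risk as a function of both $m$ and $n$. If $k>\beta r$, it is of order $(\log N/N)^{\beta/k}$, with the effective sample size $N=\min\{m,(m^2/n)^{k/(k-\beta r)}\}$. If $k<\beta r$, it drops from a constant to the clutter-free rate at $m\asymp n^{k/(k+\beta r)}$. For $k=\beta r$ we locate this drop up to a logarithmic factor. All upper bounds are attained by one polynomial-time algorithm, which does not know $m$ and returns a smooth manifold with the correct topology.

## 1 Introduction

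Particle tracks in a detector, surfaces in a range image and sheets of galaxies are low-dimensional structures that have to be found among many unrelated points. The standard model for such data is the clutter model. An observation is drawn from an unknown $k$-dimensional manifold $M\subset\mathbb R^d$ with probability $\pi$, and from the uniform distribution otherwise. We ask how accurately $M$ can be estimated when $\pi$ may tend to zero.

Without clutter the answer is known. For manifolds of positive reach, the minimax Hausdorff risk is of order $(\log n/n)^{2/k}$ (Genovese et al., 2012; Kim and Zhou, 2015). For manifolds of smoothness $\beta$, local polynomials attain $(\log n/n)^{\beta/k}$ (Aamari and Levrard, 2019).

In the clutter model with $\beta=2$, Genovese et al. (2012) prove the lower bound $(n\pi)^{-2/k}$. For fixed $\pi$ they match it up to a logarithm, by optimizing over all manifolds. Aamari and Levrard (2018) obtain a computable estimator, again for fixed $\pi$. These results leave open whether $m=n\pi$ is the right measure of sample size when $\pi$ is small.

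Vanishing values of $\pi$ have been considered for detection. Arias-Castro et al. (2005, 2006) show that, up to constants, a Hölder graph can pass through $n^{k/(k+\beta r)}$ uniform points and no more, where $r=d-k$. A graph carrying more points can therefore be detected. Arias-Castro et al. (2010) organize the search over graphs with networks of polynomial pieces. This line of work does not determine the Hausdorff risk, and the dynamic programming that makes its search tractable is specific to curves.

In this work we find the joint dependence of the risk on $n$ and $\pi$, which to our knowledge was not known for any $k$, $d$ or $\beta$. Clutter costs only a constant factor once $m\ge Cn^{k/(k+\beta r)}$. Below this level there are two possibilities. If $k<\beta r$, consistent estimation is impossible. If $k>\beta r$, it remains possible down to $m\asymp\sqrt n$, at a slower rate that we identify together with its logarithmic factor. In particular, the lower bound $(n\pi)^{-2/k}$ can be too small by a power of $n$.

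Section 2 describes the model and the algorithm, and Section 3 contains the main results. Section 4 develops the tools for the lower bounds, and Section 5 lists what remains open. The proofs are collected in the Appendix.

## 2 Extraction of a manifold from clutter

### 2.1 The model

Fix integers $1\le k<d$ and a real number $\beta\ge2$, and put $r=d-k$. We observe independent points
$$X_1,\dots,X_n\sim(1-\pi)U+\pi G,$$
where $U$ is uniform on $[0,1]^d$ and $G$ is a distribution on a $k$-dimensional manifold $M$. We write $m=n\pi$ and assume $m\ge1$. The loss is the Hausdorff distance $d_H(\widehat M,M)$.

### 2.2 Why a single slab is not enough

The following calculation serves only as motivation. Existing methods count the observations in slabs of width $H$ and thickness $H^\beta$. The clutter-free rate requires $H^k\asymp\log m/m$, so that a slab along $M$ holds about $\log m$ points of $M$. For $m\asymp n^{k/(k+\beta r)}$ it also holds about $(\log m)^{1+\beta r/k}$ clutter points. The largest fluctuation of this count over all slabs exceeds $\log m$.

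We therefore split a slab into about $\log m$ cells and let a much thinner tube bend from cell to cell. This removes most of the clutter. The number of tubes is exponential in the number of cells, and hence still polynomial in $n$.

### 2.3 Notation

- $q=\lceil\beta\rceil-1$. The norm $\|g\|_{C^\beta}$ bounds the derivatives of $g$ up to order $q$ and the $(\beta-q)$-Hölder seminorms of those of order $q$.
- $T_xM$ is the tangent space, and $\Pi_x^\perp$ is the projection onto its orthogonal complement.
- $\chi$ is a smooth function with values in $[0,1]$, equal to $1$ on $\{|z|\le1/2\}$ and supported in $\{|z|<1\}$.
- A dyadic number is one of the form $2^{-j}$, $j\ge0$.
- The constants $c,C,A,\dots$ depend only on $d,k,\beta$ and the constants $\tau,L$ of Section 3.1. The values of $c$ and $C$ may change from line to line.

### 2.4 Patches and their excess

For a dyadic $h\le1/4$ let
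$$\ell=\lceil(\log(1/h))^{1/k}\rceil,\qquad H=\ell h .$$
Choose $k$ of the $d$ coordinates, and write $z=(z',z'')\in\mathbb R^k\times\mathbb R^r$ accordingly. Let $B$ be a cube of the grid of side $H$ in $\mathbb R^k$ that meets $[0,1]^k$. Divide $B$ into cells $B_1,\dots,B_{\ell^k}$ of side $h$ with centers $u_i$, numbered so that consecutive cells are adjacent.

**Definition 1.** A *patch at scale $h$* consists of such a choice of coordinates, a cube $B$, and polynomials $P_i:\mathbb R^k\to\mathbb R^r$ of degree at most $q$, one for each cell, such that for all $i,j$ and $|\alpha|\le q$,
$$\partial^\alpha P_i(u_i)\in h^{\beta-|\alpha|}\mathbb Z^r\cap[-A,A]^r,\qquad |\partial^\alpha(P_i-P_j)(u_i)|\le A|u_i-u_j|^{\beta-|\alpha|}.$$
Its *tube* is
$$T=\bigcup_i\{z:\ z'\in B_i,\ |z''-P_i(z')|_\infty\le Ah^\beta\}.$$

These are the nets of Kolmogorov and Tikhomirov (1959), also used by Arias-Castro et al. (2010), restricted to logarithmically many cells. Every tube has volume $v_h=H^k(2Ah^\beta)^r$. We define the excess of a tube, the maximal excess at scale $h$, and the noise level by
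$$e(T)=\#\{i:X_i\in T\}-nv_h,\qquad e_h=\max_Te(T),\qquad \nu_h=\sqrt{nv_h\ell^k}+\ell^k .$$

The *graph* of a patch is $\{(u,P_1(u)):u\in B\}$ and its *anchor* is $(u_1,P_1(u_1))$. With $J=DP_1(u_1)$, its *residual* is
$$\rho(z)=(I_r+JJ^\top)^{-1/2}\big(z''-P_1(z')\big).$$

### 2.5 Algorithm

The constants $A,h_0,K_1,K_2,K_3$ are specified in the Appendix.

**Input:** $X_1,\dots,X_n$.

**Scale:** Find the smallest dyadic $h\in[n^{-1/k},h_0]$ with $e_h\ge K_1\nu_h$.

**Selection:** Accept the patches at this scale with $e(T)\ge e_h/K_2$. Let $\widetilde M$ be the union of their graphs.

**Gluing:** Keep a maximal family of accepted patches whose anchors $z_i$ are at least $H$ apart. With $\rho_i$ their residuals, put
$$\eta(z)=-\frac12\sum_iw_i(z)|\rho_i(z)|^2,\qquad w_i(z)=\frac{\chi((z-z_i)/(4K_3H))}{\sum_j\chi((z-z_j)/(4K_3H))}.$$
Let $V(z)$ be the projection onto the eigenvectors of $\nabla^2\eta(z)$ belonging to its $r$ smallest eigenvalues.

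**Output:** $\widehat M=\{z:\ \operatorname{dist}(z,\widetilde M)<H,\ V(z)\nabla\eta(z)=0\}$.

If no scale qualifies, or if this set is empty or not well defined, the output is the center of the unit cube.

Thus $\widehat M$ is the ridge of $\eta$, and it is represented by the list of retained patches. The gluing step uses a device of Fefferman et al. (2016) and Qiao and Polonik (2021): a small perturbation can destroy the zero set of a squared residual, but its ridge persists.

## 3 Main results

### 3.1 Assumptions and their geometric consequences

Fix $\tau>0$ and $L\ge1$.

**(A1)** $M\subset[\tau,1-\tau]^d$ is a compact $k$-dimensional submanifold without boundary, with reach at least $\tau$. For each $x\in M$ there is a map $g_x:T_xM\to(T_xM)^\perp$ with $g_x(0)=0$, $Dg_x(0)=0$ and $\|g_x\|_{C^\beta}\le L$, such that $M$ coincides with $\{x+u+g_x(u):u\in T_xM\}$ within distance $\tau$ of $x$.

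**(A2)** $G$ has a density with values in $[1/L,L]$ with respect to the volume measure of $M$.

*Discussion of the assumptions.* (i) The reach condition means that every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$. (ii) For $\beta=2$ it implies the chart condition in (A1), after a change of constants. This is the setting of Genovese et al. (2012). (iii) The density in (A2) need not be smooth.

The first lemma says that there are few patches, and that some of them follow $M$.

**Lemma 2.** Assume (A1) and (A2). For suitable $A$ and $C_1\ge1$, and all small $h$:

(i) There are at most $e^{C\ell^k}\le h^{-C'}$ patches at scale $h$, and they can be listed in time $h^{-C''}$.

(ii) Every point $z$ of a tube satisfies $|z''-P_1(z')|\le CH^\beta$ and is within $CH$ of the anchor. Moreover, $G(T)\le C_1H^k$.

(iii) Every $x\in M$ lies in a tube $T\subset[0,1]^d$ with $G(T)\ge H^k/L$.

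The second lemma says that a patch which follows $M$ on a fixed fraction of its area is close to $M$ everywhere.

**Lemma 3.** Assume (A1) and (A2), and fix $\gamma,K>0$. The following holds for all small $h$, with constants that may depend on $\gamma$ and $K$. If a patch has $G(T)\ge\gamma H^k$, then its graph lies within $CH^\beta$ of $M$. Moreover, for all $x\in M$ within $KH$ of its anchor,
$$|\rho(x)|\le CH^\beta,\qquad \|D\rho(x)^\top D\rho(x)-\Pi_x^\perp\|\le CH .$$

### 3.2 Rates of convergence

Define
$$m_*=n^{k/(k+\beta r)},\qquad N=\begin{cases}m,&k\le\beta r,\\ \min\{m,\ (m^2/n)^{k/(k-\beta r)}\},&k>\beta r.\end{cases}$$
In the second case, $N=m$ exactly when $m\ge m_*$. Let $\psi(N)=(\log N/N)^{\beta/k}$ for $N\ge3$, and $\psi(N)=\psi(3)$ otherwise.

**Theorem 4.** Assume (A1) and (A2). The algorithm uses $n^{O(1)}$ arithmetic operations. Suppose that $k>\beta r$, or that $m\ge Cm_*$. Then, with probability at least $1-CN^{-\beta/k}$, the set $\widehat M$ is a smooth $k$-dimensional manifold homeomorphic to $M$, and $d_H(\widehat M,M)\le C\psi(N)$. Moreover,
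$$\mathbb E\,d_H(\widehat M,M)\le C\psi(N).$$

Let $\mathcal R(n,m)=\inf_{\widehat M}\sup_{M,G}\mathbb E\,d_H(\widehat M,M)$. The supremum is over (A1) and (A2), and the estimators may depend on $m$.

**Theorem 5.** Let $\tau$ be small enough and $L$ large enough, depending on $d,k,\beta$. For all large $n$ and all $1\le m\le n$:

(i) $\mathcal R(n,m)\ge c\,\psi(N)$.

(ii) If $k<\beta r$ and $m\le cm_*$, then $\mathcal R(n,m)\ge c$.

(iii) If $k=\beta r$ and $m\le cm_*(\log n)^{-(r+1)/2}$, then $\mathcal R(n,m)\ge c$.

Together, the two theorems give the following orders of the minimax risk.

| Case | Range of $m$ | $\mathcal R(n,m)$ |
|---|---|---|
| all $k$ | $m\ge Cm_*$ | $(\log m/m)^{\beta/k}$ |
| $k>\beta r$ | $2\sqrt n\le m\le Cm_*$ | $(n/m^2)^{\beta/(k-\beta r)}\,(\log(m^2/n))^{\beta/k}$ |
| $k>\beta r$ | $m\le2\sqrt n$ | $1$ |
| $k<\beta r$ | $m\le cm_*$ | $1$ |
| $k=\beta r$ | $m\le c\sqrt n\,(\log n)^{-(r+1)/2}$ | $1$ |

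**Remark 6.** Take $\beta=2$. A closed curve in the plane can be estimated at the clutter-free rate from $Cn^{1/3}$ points, and cannot be estimated consistently from $cn^{1/3}$ points. For a hypersurface in $\mathbb R^4$ and $n^{1/2}\ll m\le n^{3/5}$, the risk is of order $n^2/m^4$ up to the logarithm in the table. The lower bound of Genovese et al. (2012, Theorem 4) gives $m^{-2/3}$ in this range.

## 4 The mathematical framework for the lower bounds

Two fixed manifolds are told apart by a single observation on one but not the other, however much clutter there is. Clutter can only hide a *random* manifold that is rough at many scales. Multiscale priors have been used in this way for paths in a lattice by Arias-Castro et al. (2008).

The logarithm in Theorem 5(i) poses a further difficulty. The data are then far from pure clutter, and different regions are dependent through the prior. We must show that a local change of the manifold nevertheless carries little information.

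### 4.1 Background on Poisson processes

Let $\mathsf Q$ be the law of a Poisson process $\omega$ with finite non-atomic intensity $\Lambda$ on a bounded Euclidean set. The Mecke formula (Last and Penrose, 2017, Chapter 4) states that, for $F\ge0$,
$$\mathbb E\sum_{S\subset\omega,\,|S|=p}F(S,\omega\setminus S)=\frac1{p!}\int\mathbb E F(S,\omega)\,\Lambda^p(dS).\tag{1}$$

For a finite point process $\mathcal A$, let $\mathsf Q*\mathcal A$ be the law of the union of $\mathcal A$ and an independent copy of $\omega$. If the law of $\mathcal A$ is absolutely continuous with respect to $\mathsf Q$, it has Janossy densities $j\ge0$, meaning that $\mathbb EF(\mathcal A)=\sum_p\frac1{p!}\int Fj\,d\Lambda^p$. By (1),
$$\frac{d(\mathsf Q*\mathcal A)}{d\mathsf Q}(\omega)=\sum_{S\subset\omega}j(S).\tag{2}$$

The next lemma is a substitute for the triangle inequality for the Kullback–Leibler divergence. It rests on a special case of the reverse hypercontractive inequality of Mossel et al. (2013), which we prove along the way.

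**Lemma 7.** Let $\mathcal A$ and $\mathcal B$ have laws absolutely continuous with respect to $\mathsf Q$. Let $\mathcal A_{1/2}$ keep each point of $\mathcal A$ independently with probability $1/2$. Then
$$\mathrm{KL}(\mathsf Q*\mathcal B\,\|\,\mathsf Q*\mathcal A_{1/2})\le \mathrm{KL}(\mathsf Q*\mathcal B\,\|\,\mathsf Q)+\mathrm{KL}(\mathsf Q*\mathcal A\,\|\,\mathsf Q).$$

### 4.2 Random manifolds

Let $\mathbb S\subset\mathbb R^{k+1}$ be the unit sphere and $\sigma$ its uniform probability measure. Let $\Omega=\mathbb S\times[-y_0,y_0)^r$ for a small constant $y_0$. With $o$ the center of the unit cube, the map
$$\Phi(x,y)=o+\big((4^{-k-1}+y_1)^{1/(k+1)}x,\ y_2,\dots,y_r\big)$$
embeds $\Omega$ in the cube and has constant Jacobian.

For $g:\mathbb R^{k+1}\to\mathbb R^r$, let $M_g=\{\Phi(x,g(x)):x\in\mathbb S\}$, equipped with the image of $\sigma$. For small $\tau$ and large $L$ there is $a_0>0$ such that $M_g$ satisfies (A1) and (A2) whenever $\|g\|_{C^\beta}\le a_0$. Since $\Phi$ is bi-Lipschitz and these functions are uniformly Lipschitz,
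$$d_H(M_g,M_{\tilde g})\ge c\sup_{\mathbb S}|g-\tilde g|.\tag{3}$$

We work with a Poisson sample of mean size $2n$, written in the coordinates $(x,y)$. Points outside $\Phi(\Omega)$ carry no information. The clutter has the Poisson law $\mathsf Q$ with intensity $b\,\sigma(dx)\,dy$. The signal is $\{(x,g(x)):x\in\mathcal X\}$, where $\mathcal X$ is Poisson with intensity $\mu\sigma$ and $\mu=2m$. In the rest of this section $m\le n/2$, so that $b\asymp n$.

For each dyadic $t$, let $Z_t$ be a maximal $t/4$-separated subset of $\mathbb S$. Given amplitudes $a_t\ge0$, define
$$g(x)=\sum_ta_tt^\beta\sum_{z\in Z_t}\chi\Big(\frac{x-z}t\Big)\Big(\xi_{t,z}+\Xi_{t,z}\frac{x-z}t\Big).\tag{4}$$
Here all entries of $\xi_{t,z}\in\mathbb R^r$ and $\Xi_{t,z}\in\mathbb R^{r\times(k+1)}$ are independent and uniform on $[-1,1]$. The supports at one scale have bounded overlap, so $\|g\|_{C^\beta}\le C\sum_ta_t$.

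For a finite set $S\subset\mathbb S$, let $f_S$ be the density of $(g(x))_{x\in S}$. We set $\|f_S\|_\infty=\infty$ if there is no density, and $\|f_\emptyset\|_\infty=1$. The following is a form of local nondeterminism, in the sense of Berman (1973) and Pitt (1978).

**Lemma 8.** Build $S$ in steps, each adding one point $x$ or a pair $x,x'$. At each step choose a dyadic $t$ such that all earlier points are at distance at least $4t$ from $x$, and such that $|x-x'|\le t/4$ in the case of a pair. Then $\|f_S\|_\infty$ is at most the product over the steps of
$$(a_tt^\beta)^{-r}\ \text{ for a point},\qquad C\,(a_t^2t^{2\beta-1}|x-x'|)^{-r}\ \text{ for a pair}.$$

Let $\mathsf P_\varphi$ be the law of the data when the manifold is $M_{g+\varphi}$, where $\varphi$ is deterministic and $g$ is drawn from (4). Put
$$W(\mathcal X)=\sum_{S\subset\mathcal X}(\mu/b)^{|S|}\|f_S\|_\infty .$$

**Lemma 9.** (i) If $\mathbb P(W(\mathcal X)>1.05)\le0.05$, then $\mathrm{TV}(\mathsf P_\varphi,\mathsf Q)\le1/4$.

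(ii) Let $\omega^1$ and $\omega^2$ be two data sets that are independent given $g$, with signal intensities $\mu$ and $2\mu$. Then
$$\mathrm{KL}\big(\mathrm{law}(\omega^1,\omega^2)\,\|\,\mathsf Q\otimes\mathsf Q\big)\le\log\sum_{p\ge0}\frac{(5\mu^2/b)^p}{p!}\int\|f_S\|_\infty\,\sigma^p(dS).$$

**Proposition 10.** Fix a small $a>0$. Under the conditions of Theorem 5(ii) or (iii), with $c$ depending on $a$, there are amplitudes with $\sum_ta_t\le Ca$ and $\mathbb P(W(\mathcal X)>1.05)\le0.05$.

### 4.3 Stability under local perturbations

For small $H>0$, choose $J\ge cH^{-k}$ points $x_j\in\mathbb S$ that are at least $2H$ apart. Let $D_j=\{x\in\mathbb S:|x-x_j|<H\}$ and
$$\varphi_j(x)=aH^\beta\chi\big((x-x_j)/H\big)\,(1,0,\dots,0)^\top.\tag{5}$$
In the lower bounds, $h$ and $H$ are free parameters.

**Proposition 11.** Let $k>\beta r$ and fix a small $a>0$. Let $h$ be dyadic with $(m^2/n)h^{k-\beta r}\le c$, where $c$ depends on $a$. There are amplitudes with $\sum_ta_t\le Ca$ and $\sup|g|\le Cah^\beta$ such that
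$$\sum_{j=1}^J\mathrm{KL}(\mathsf P_{\varphi_j}\,\|\,\mathsf P_0)\le2h^{-k}.$$

On average, then, moving the manifold over a region of $(H/h)^k$ cells costs a divergence of at most a constant per cell.

## 5 Discussion

### 5.1 The critical case

When $k=\beta r$, Theorems 4 and 5 leave the window $c\sqrt n(\log n)^{-(r+1)/2}<m<C\sqrt n$. This case includes surfaces of positive reach in $\mathbb R^3$. We have not determined the risk inside the window. For $k<\beta r$, we do not know whether the transition occurs at a sharp constant multiple of $m_*$.

### 5.2 Computation

Our results show that, in fixed dimension, the rates in the table are attainable in polynomial time, also for $k\ge2$. The exponent of the running time depends on $d,k,\beta,\tau,L$ and is large, so we make no claim of practicality. The algorithm adapts to $\pi$, but it uses these constants and the uniformity of the clutter.

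## Appendix: Proofs

**Proof of Lemma 2.** (i) There are at most $h^{-C}$ choices of the coordinates, the cube and $P_1$. Given $P_i$, the constraint between the adjacent cells $B_i$ and $B_{i+1}$ leaves a bounded number of choices for $P_{i+1}$. Since $\log(1/h)\le\ell^k\le2^k\log(1/h)$, this gives the count. To list the patches, run through these choices and check the remaining constraints.

(ii) Expanding $P_i-P_1$ around $u_i$ gives $|P_i-P_1|\le CH^\beta$ on $B_i$. As the coefficients are bounded, the first two claims follow. The part of $T$ above one cell has diameter at most $Ch$, so its $G$-measure is at most $C_1h^k$ by (A1) and (A2). Hence
$$G(T)\le C_1h^k\,\#\{i:\text{ the part of }T\text{ above }B_i\text{ meets }M\}\le C_1H^k.\tag{6}$$

(iii) By the Cauchy–Binet formula, the projection of $T_xM$ onto some $k$ coordinates has determinant at least $\binom dk^{-1/2}$ in absolute value. By the inverse function theorem, $M$ contains a graph $\{(u,\theta(u)):|u-x'|\le c\}$ through $x$, with $\|\theta\|_{C^\beta}\le C$.

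Take the cube $B$ containing $x'$. Define $P_i$ by rounding each $\partial^\alpha\theta(u_i)$ to $h^{\beta-|\alpha|}\mathbb Z^r$. Since $|u_i-u_j|\ge h$ for $i\ne j$, Taylor's theorem shows that for a large constant $A$ these polynomials form a patch, and that $|\theta-P_i|\le Ah^\beta$ on $B_i$. The tube contains the graph of $\theta$ over $B$, so $G(T)\ge H^k/L$. For small $h$ it lies in the unit cube. ∎

**Proof of Lemma 3.** We use the Remez inequality of Brudnyi and Ganzburg (1973): for a real polynomial $R$ of degree at most $q$, a cube $B\subset\mathbb R^k$ and a measurable set $E\subset B$,
$$\sup_B|R|\le\big(4k\,\mathrm{vol}(B)/\mathrm{vol}(E)\big)^q\sup_E|R|.$$

Fix $x_0\in M\cap T$, and let
$$F(z)=\Pi_{x_0}^\perp(z-x_0)-g_{x_0}\big((I-\Pi_{x_0}^\perp)(z-x_0)\big).$$
Within distance $O(H)$ of $x_0$, the map $F$ vanishes on $M$ and satisfies $\operatorname{dist}(z,M)\le|F(z)|$ and $DF=\Pi_{x_0}^\perp+O(H)$.

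Put $\Gamma(u)=(u,P_1(u))$. The map $F\circ\Gamma$ has bounded $C^\beta$ norm near $B$. Let $R$ be its Taylor polynomial of degree $q$ at $u_1$. Within distance $O(H)$ of $B$, the remainder is $O(H^\beta)$ and its derivative is $O(H^{\beta-1})$.

Let $E$ be the union of the cells counted in (6), so that $\mathrm{vol}(E)\ge(\gamma/C_1)\mathrm{vol}(B)$. By Lemma 2(ii), each of these cells contains a point where $|R|\le CH^\beta$. Equivalence of norms on polynomials gives $\sup_B\|DR\|\le CH^{-1}\sup_B|R|$. Therefore
$$\sup_E|R|\le CH^\beta+C\ell^{-1}\sup_B|R|.$$
Apply the Remez inequality to each coordinate of $R$. Since $\ell\to\infty$ as $h\to0$, the last term can be absorbed, and $\sup_B|R|\le CH^\beta$. By equivalence of norms again,
$$|F\circ\Gamma|\le CH^\beta,\qquad\|D(F\circ\Gamma)\|\le CH^{\beta-1}\le CH\qquad\text{within distance }KH\text{ of }B.\tag{7}$$

The first bound shows that the graph is within $CH^\beta$ of $M$. The second shows that the tangent space of the graph at the anchor is within $O(H)$ of $T_{x_0}M$, and hence of $T_xM$. At the anchor, $D\rho^\top D\rho$ is the projection onto the normal space of the graph. This proves the bound on $D\rho(x)$.

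The graph has bounded slope, so it also follows that $|\Pi_{x_0}^\perp(0,v)|\ge c|v|$ for $v\in\mathbb R^r$. Consequently,
$$|x''-P_1(x')|\le C|F(x)-F(\Gamma(x'))|=C|F(\Gamma(x'))|\le CH^\beta,$$
which bounds $\rho(x)$. ∎

**Proof of Theorem 4.** The running time follows from Lemma 2(i). Put
$$\gamma=1/(16L^2C_1),\qquad K_2=4LC_1.$$
Choose $K_3\ge2$ such that every tube lies within $(K_3-1)H$ of its anchor. Let $h_0$ be so small that, for $h\le h_0$, Lemma 2 holds, Lemma 3 holds with $K=5K_3$, and $v_h\le H^k/(4L)$. Step 4 may reduce $h_0$ further.

*Step 1: concentration.* The expected count of a tube is $(n-m)U(T)+mG(T)\le nv_h+C_1mH^k$. By Bernstein's inequality and Lemma 2(i), with probability at least $1-h^\beta$ all tubes at scale $h$ satisfy
$$|e(T)-\mathbb Ee(T)|\le C\Big(\sqrt{(nv_h+C_1mH^k)\ell^k}+\ell^k\Big)\le C_2\nu_h+\tfrac\gamma2mH^k.\tag{8}$$
Every tube has $\mathbb Ee(T)\le mG(T)$. The tubes of Lemma 2(iii) have $\mathbb Ee(T)=mG(T)-mv_h\ge3mH^k/(4L)$.

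*Step 2: good scales.* Call $h$ *good* if (8) holds and $C_2\nu_h\le\gamma mH^k/2$. At a good scale, the tubes of Lemma 2(iii) have $e(T)\ge mH^k/(2L)$, and
$$mH^k/(2L)\le e_h\le2C_1mH^k.$$
These tubes are therefore accepted. Conversely, any accepted tube satisfies
$$mG(T)\ge\frac{mH^k}{2LK_2}-\gamma mH^k=\gamma mH^k.$$
Lemmas 2 and 3 now give $d_H(\widetilde M,M)\le CH^\beta$.

*Step 3: the selected scale.* Let $K_1=C_2(1+4C_1/\gamma)$. Under (8) we have $e_h\le2C_1mH^k+C_2\nu_h$, so $e_h\ge K_1\nu_h$ implies that $h$ is good. In the other direction, if (8) holds and $mH^k\ge C_3\nu_h$ for a large constant $C_3$, then $h$ is good and $e_h\ge K_1\nu_h$. After division by $\ell^k$, the condition $mH^k\ge C_3\nu_h$ follows from
$$mh^k\ge C_4\qquad\text{and}\qquad(m^2/n)\,h^{k-\beta r}\ge C_4.\tag{9}$$

Let $h_*$ be a power of two in $[C_5N^{-1/k},2C_5N^{-1/k}]$, with $C_5$ large. If $k>\beta r$, then $h_*$ satisfies (9) by the definition of $N$. If $k\le\beta r$, the first inequality holds, and
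$$(m^2/n)h_*^{k-\beta r}\ge(2C_5)^{k-\beta r}(m/m_*)^{1+\beta r/k}\ge C_4$$
for $m\ge Cm_*$.

The output always lies in a bounded set. If $h_*>h_0$, then $N$ is bounded and the theorem is trivial. Otherwise $h_*\in[n^{-1/k},h_0]$. With probability at least $1-2h_*^\beta$, (8) holds at all scales $h\le h_*$. On this event the selected scale is good and is at most $h_*$, so that $H^\beta\le C\psi(N)$.

*Step 4: the ridge.* Fix $x\in M$. Some retained anchor is within $K_3H$ of $x$. On the ball of radius $2H$ around $x$, the denominator of the weights is therefore at least $1$. Only boundedly many weights are nonzero on this ball, their anchors are within $5K_3H$ of $x$, and their derivatives of order $j$ are $O(H^{-j})$.

For these indices, Lemma 3 gives $H^{-1}\rho_i(x+Hy)=D\rho_i(x)y+O(H)$ in $C^3(\{|y|\le2\})$. As the weights sum to one,
$$H^{-2}\eta(x+Hy)=-\tfrac12|\Pi_x^\perp y|^2+O(H)\qquad\text{in }C^3(\{|y|\le2\}).$$
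So $\nabla^2\eta$ has $r$ eigenvalues near $-1$ and $k$ eigenvalues near $0$. The projection $V$ is smooth and equals $\Pi_x^\perp+O(H)$. The field $\zeta=V\nabla\eta$ satisfies
$$H^{-1}\zeta(x+Hy)=-\Pi_x^\perp y+O(H)\qquad\text{in }C^1(\{|y|\le2\}).$$

Since $\Pi_x^\perp$ is injective on the range of $V$, the equation $\zeta=0$ is equivalent to the $r$ equations $\Pi_x^\perp\zeta=0$. By the implicit function theorem, its solutions form a smooth $k$-dimensional manifold. The map $y\mapsto y+H^{-1}\Pi_x^\perp\zeta(x+Hy)$ is a contraction of the normal disc $\{y\perp T_xM:|y|\le2\}$. Hence this disc contains exactly one solution. By Lemma 3, its distance from $x$ is at most
$$2|\zeta(x)|\le2|\nabla\eta(x)|\le C(H^\beta+H^{2\beta-1})\le CH^\beta .$$
In particular, this solution belongs to $\widehat M$.

Conversely, every point of $\widehat M$ is within $2H$ of $M$, and so it is the solution attached to its nearest point on $M$. Thus $\widehat M$ is compact, $d_H(\widehat M,M)\le CH^\beta$, and the nearest point projection is a continuous bijection from $\widehat M$ to $M$. The exceptional event adds at most $CN^{-\beta/k}$ to the expected loss. ∎

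**Proof of Lemma 7.** We first establish two facts.

**Fact 1.** *On a finite product of probability spaces, let $\mathcal T$ resample each coordinate independently with probability $1/2$. Then $\mathbb E\log\mathcal Tf\ge2\log\mathbb E\sqrt f$ for integrable $f\ge0$.*

For one coordinate we may assume $\mathbb Ef=1$, so that $\mathcal Tf=(1+f)/2$. The function $u\mapsto\log((1+u^2)/2)$ has value $0$ and slope $1$ at $u=1$, and its second derivative is at least $-1$. Hence
$$\log\frac{1+u^2}2\ge(u-1)-\frac{(u-1)^2}2=2(u-1)-\frac{u^2-1}2.$$
Taking $u=\sqrt f$ gives $\mathbb E\log\mathcal Tf\ge2(\mathbb E\sqrt f-1)\ge2\log\mathbb E\sqrt f$.

For the induction step, write $\mathcal T=\mathcal T_1\mathcal T_2$, where $\mathcal T_1$ acts on the first coordinate and $\mathcal T_2$ on the others. The functional $f\mapsto(\mathbb E_1\sqrt f)^2$ is concave, so
$$\mathbb E\log\mathcal T_1\mathcal T_2f\ge\mathbb E_2\log\big(\mathbb E_1\sqrt{\mathcal T_2f}\big)^2\ge\mathbb E_2\log\mathcal T_2\big[(\mathbb E_1\sqrt f)^2\big]\ge2\log\mathbb E\sqrt f .$$

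**Fact 2.** $\mathrm{KL}(\mathsf Q\,\|\,\mathsf Q*\mathcal A_{1/2})\le\mathrm{KL}(\mathsf Q*\mathcal A\,\|\,\mathsf Q)$.

Let $f$ be the density of $\mathsf P=\mathsf Q*\mathcal A$. A finite partition of the underlying space makes $\mathsf Q$ a product measure. The corresponding operator $\mathcal T$ is reversible, so $\mathcal T\mathsf P$ has density $\mathcal Tf$. By Fact 1 and Jensen's inequality,
$$\mathrm{KL}(\mathsf Q\|\mathcal T\mathsf P)\le-2\log\mathbb E_{\mathsf P}f^{-1/2}\le\mathrm{KL}(\mathsf P\|\mathsf Q).$$
Let the mesh of the partition tend to zero. With probability tending to one, all points of the original configuration and of the fresh Poisson configuration used for resampling lie in different cells. They are then kept independently with probability $1/2$. Thus $\mathcal T\mathsf P\to\mathsf Q*\mathcal A_{1/2}$ in total variation, and Fact 2 follows from the lower semicontinuity of the divergence.

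To prove the lemma, we may assume that its right-hand side is finite. Let $Z$ be the density (2) of $\mathsf Q*\mathcal A_{1/2}$. It does not decrease when points are added, and it is at least $\mathbb P(\mathcal A_{1/2}=\emptyset)>0$. Hence $\mathbb E_{\mathsf Q*\mathcal B}\log Z\ge\mathbb E_{\mathsf Q}\log Z$, and
$$\mathrm{KL}(\mathsf Q*\mathcal B\|\mathsf Q*\mathcal A_{1/2})=\mathrm{KL}(\mathsf Q*\mathcal B\|\mathsf Q)-\mathbb E_{\mathsf Q*\mathcal B}\log Z\le\mathrm{KL}(\mathsf Q*\mathcal B\|\mathsf Q)+\mathrm{KL}(\mathsf Q\|\mathsf Q*\mathcal A_{1/2}).$$
Now apply Fact 2. ∎

**Proof of Lemma 8.** At each step choose $z\in Z_t$ with $|x-z|\le t/4$. The function $\chi((\cdot-z)/t)$ equals $1$ at the new points and $0$ at all earlier points. In particular, different steps use different indices $(t,z)$.

For a point, select the variable $\xi_{t,z}$. For a pair, also select the column of $\Xi_{t,z}$ that corresponds to the largest coordinate of $x-x'$ in absolute value. Condition on all variables that were not selected.

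The map from the selected variables to $(g(x))_{x\in S}$ is affine and block triangular. A point contributes a diagonal block of determinant $(a_tt^\beta)^r$. A pair contributes one of absolute determinant at least $c(a_t^2t^{2\beta}|x-x'|/t)^r$. The selected variables have joint density at most $1$. The bound therefore holds for the conditional density, and hence for $f_S$. ∎

**Proof of Lemma 9.** (i) Adding $\varphi$ only translates $f_S$, so we suppress it. Let $\mathcal G=\{W\le1.05\}$. For a configuration $E\subset\Omega$ with base points $S$ and heights $y$, put
$$j(E)=e^{-\mu}(\mu/b)^{|E|}f_S(y)\,\mathbf 1\{S\in\mathcal G\}.$$
As in (2), $Z(\omega)=\sum_{E\subset\omega}j(E)$ is the density of the part of $\mathsf P_\varphi$ on which $\mathcal X\in\mathcal G$. In particular, $\mathbb E_{\mathsf Q}Z\ge0.95$.

Write $Z^2=\sum j(E_0\cup E_1)j(E_0\cup E_2)$, where the sum is over disjoint $E_0,E_1,E_2\subset\omega$, and apply (1). Let $S$ be the base points of $E_0$. Integrating out the heights of $E_1$ and $E_2$ turns both densities into $f_S$. Next bound the second indicator by $1$. The sum over $E_2$ then equals $e^\mu$ and cancels one factor $e^{-\mu}$. The sum over $E_1$, together with the other factor, equals $\mathbb P(S\cup\mathcal X\in\mathcal G)$. Thus
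$$\mathbb E_{\mathsf Q}Z^2\le\sum_p\frac{(\mu^2/b)^p}{p!}\int\|f_S\|_2^2\ \mathbb P(S\cup\mathcal X\in\mathcal G)\,\sigma^p(dS)\le\mathbb E\big[W(\mathcal X)\mathbf 1_{\mathcal G}\big]\le1.05.$$
The second inequality uses $\|f_S\|_2^2\le\|f_S\|_\infty$ and (1). It follows that $\mathbb E_{\mathsf Q}(Z-1)^2\le0.15$, and so
$$2\,\mathrm{TV}(\mathsf P_\varphi,\mathsf Q)\le\sqrt{0.15}+0.05<1/2.$$

(ii) We may assume that the right-hand side is finite. Carry out the same computation for the pair $(\omega^1,\omega^2)$, without truncation. If $E_0$ has $p_1$ points in the first data set and $p_2$ in the second, its coefficient is $(\mu^2/b)^{p_1}(4\mu^2/b)^{p_2}/(p_1!p_2!)$. Summing over $p_1+p_2=p$ gives $(5\mu^2/b)^p/p!$. Finally, the divergence is at most the logarithm of the second moment of the density. ∎

In the next two proofs we use the identity
$$\sum_{p\ge0}\frac{x^p}{p!}\,y(y+1)\cdots(y+p-1)=(1-x)^{-y},\qquad0\le x<1,\ y>0.\tag{10}$$
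Constants in these two proofs may depend on $a$, except in the bounds on $\sum_ta_t$ and $\sup|g|$.

**Proof of Proposition 10.** At each step of Lemma 8, let $\delta$ be the distance from $x$ to the earlier points, capped at $1$. Take for $t$ the largest dyadic number not exceeding $\delta/4$.

*The case $k=\beta r$.* Let $a_t=a/\log n$ for $t\ge n^{-3/k}/8$, and $a_t=0$ otherwise. With probability $1-O(1/n)$, the points of $\mathcal X$ are at least $n^{-3/k}$ apart. Given $i$ earlier points,
$$\int_{\delta\ge n^{-3/k}}\delta^{-k}\,d\sigma\le C(i+1)\log n.$$
By (1) and Lemma 8, the expectation of $W(\mathcal X)-1$ on this event is at most $\sum_{p\ge1}\big(C(m^2/n)(\log n)^{r+1}\big)^p$. Markov's inequality gives the claim.

*The case $k<\beta r$.* Here the expectation of $W$ is dominated by rare tight clusters, and we treat those by a fractional moment. Choose $u\in(0,1)$ slightly below $k/(\beta r)$, and then a small $\varepsilon>0$, such that
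$$(\beta-\varepsilon)r>k,\qquad u(\beta+\varepsilon)r<k<u(2\beta-1-2\varepsilon)r.\tag{11}$$
This is possible because $\beta>1$. Put
$$t_0=\mu^{-1/k}/32,\qquad a_t=a\min(t/t_0,\,t_0/t)^\varepsilon,\qquad\kappa=(\mu/b)\,t_0^{-\beta r}\le C(m/m_*)^{1+\beta r/k}.$$
It suffices to show that $W(\mathcal X)\to1$ in probability as $\kappa\to0$, uniformly in $m$ and $n$.

Given $S\subset\mathcal X$, choose a maximal family of *pairs* $x,x'\in S$ with $|x-x'|\le t_0$, such that different pairs are at distance at least $32t_0$. Call a remaining point *near* if it is within $34t_0$ of one of the pairs, and *far* otherwise. By maximality, a far point has no other point of $S$ within distance $t_0$.

Apply Lemma 8 to the pairs, then the near points, then the far points, in any order within each group. For a pair we have $\delta\ge32t_0$, so the condition $|x-x'|\le t/4$ holds. With $\theta=\delta/t_0$, the term $(\mu/b)^{|S|}\|f_S\|_\infty$ is at most the product of the factors
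$$\begin{aligned}
\phi_{\rm pair}&=C\kappa^2\,\theta^{-(2\beta-1-2\varepsilon)r}\,(|x-x'|/t_0)^{-r}\,\mathbf 1\{\theta\ge32,\ |x-x'|\le t_0\},\\
\phi_{\rm near}&=C\kappa\,\theta^{-(\beta+\varepsilon)r}\,\mathbf 1\{\theta\le34\},\\
\phi_{\rm far}&=C\kappa\,\theta^{-(\beta-\varepsilon)r}\,\mathbf 1\{\theta\ge1\}.
\end{aligned}$$

Fix $i$ earlier points. A function of $\delta$ is at most its value at $1$ plus the sum of its values at the distances to these $i$ points. Since $\mu t_0^k\asymp1$, integration in polar coordinates and (11) give
$$\mu^2\!\iint\phi_{\rm pair}^u\,d\sigma^2\le C\kappa^{2u}(i+1),\qquad\mu\!\int\phi_{\rm near}^u\,d\sigma\le C\kappa^u(i+1),\qquad\mu\!\int\phi_{\rm far}\,d\sigma\le C\kappa(i+1).\tag{12}$$

Group the terms of $W$ by the configuration $S'$ of pairs and near points. This gives
$$W(\mathcal X)\le F(\emptyset)+W',\qquad W'=\sum_{S'\ne\emptyset}W_0(S')F(S').$$
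Here $W_0(S')$ is the product of the factors of $S'$, minimized over the orders within the two groups. The quantity $F(S')$ is the sum, over all subsets of $\mathcal X\setminus S'$, of the product of their far factors, averaged over all orders. A nonempty $S'$ contains at least one pair.

By (1), in computing expectations we may fix $S'$ and treat the remaining points as a Poisson process. Then (12) and (10) give
$$\mathbb EF(S')\le(1-C\kappa)^{-|S'|-1}.$$
In particular, $F(\emptyset)\ge1$ and $\mathbb E[F(\emptyset)-1]=O(\kappa)$.

For $W'$ we use $(\sum x_i)^u\le\sum x_i^u$ and $\mathbb EF^u\le(\mathbb EF)^u$. If $S'$ has $s$ pairs and $l$ near points, then $W_0(S')^u$ is at most the average, over the $s!\,l!$ orders, of the product of the $u$-th powers of the factors. By (1), (12) and (10),
$$\begin{aligned}
\mathbb E(W')^u&\le\sum_{s\ge1}\sum_{l\ge0}\frac{(C\kappa^u)^{2s+l}}{s!\,l!}\prod_{i=1}^s(2i-1)\prod_{i=1}^l(2s+i)\\
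&\le\sum_{s\ge1}(2C^2\kappa^{2u})^s(1-C\kappa^u)^{-2s-1}=O(\kappa^{2u}).
\end{aligned}$$
Markov's inequality, applied to $F(\emptyset)-1$ and to $(W')^u$, completes the proof. ∎

**Proof of Proposition 11.** Choose $\varepsilon>0$ with $(\beta+\varepsilon)r<k$. Let $a_t=a(t/h)^\varepsilon$ for $t\le h$, and $a_t=0$ otherwise. The bounds on $\sum_ta_t$ and $\sup|g|$ are immediate.

*Step 1: a global bound.* Apply Lemma 8 one point at a time. Let $\delta$ be the distance to the earlier points, now capped at $h$, and let $t$ be the largest dyadic number not exceeding $\delta/4$. The factor of a point is at most $Ch^{-\beta r}(\delta/h)^{-(\beta+\varepsilon)r}$. With $i$ earlier points, its integral is at most
$$Ch^{-\beta r}(1+ih^k)=Ch^{k-\beta r}(h^{-k}+i).$$
By Lemma 9(ii) and (10),
$$\mathrm{KL}\big(\mathrm{law}(\omega^1,\omega^2)\,\|\,\mathsf Q\otimes\mathsf Q\big)\le-h^{-k}\log\big(1-C(m^2/n)h^{k-\beta r}\big)\le h^{-k}.\tag{13}$$

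*Step 2: one perturbation.* Write $\omega_j$ for the points of a configuration $\omega$ above $D_j$, and $\omega_{-j}$ for the others. Let $\mathsf Q_j$ be the law of the clutter above $D_j$. The perturbation $\varphi_j$ does not change the joint law of $g$ and $\omega^1_{-j}$.

Condition on $\omega^1_{-j}$ and draw $g$ from its conditional law. Let $\mathcal A$ be the signal above $D_j$ with intensity $2\mu$ and heights $g$. Let $\mathcal B$ be the signal above $D_j$ with intensity $\mu$ and heights $g+\varphi_j$. Since all the densities $f_S$ exist, the joint law of $\omega^1_{-j}$ and either signal is absolutely continuous with respect to a product of Poisson laws. Almost surely, therefore, $\mathcal A$ and $\mathcal B$ satisfy the assumption of Lemma 7.

The conditional law of the data above $D_j$ is $\mathsf Q_j*\mathcal A_{1/2}$ under $\mathsf P_0$ and $\mathsf Q_j*\mathcal B$ under $\mathsf P_{\varphi_j}$. The shear $(x,y)\mapsto(x,y+\varphi_j(x))$, with $y$ taken modulo $2y_0$, preserves $\mathsf Q_j$ and maps $\mathcal A_{1/2}$ to $\mathcal B$ in law. Thinning by one half and adding fresh clutter of half intensity preserves $\mathsf Q_j$ and maps $\mathsf Q_j*\mathcal A$ to $\mathsf Q_j*\mathcal A_{1/2}$. By the data processing inequality,
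$$\mathrm{KL}(\mathsf Q_j*\mathcal B\|\mathsf Q_j)\le\mathrm{KL}(\mathsf Q_j*\mathcal A\|\mathsf Q_j).$$
Moreover, $\mathsf Q_j*\mathcal A$ is the conditional law of $\omega_j^2$ given $\omega^1_{-j}$. The chain rule, Lemma 7 and the convexity of the divergence yield
$$\mathrm{KL}(\mathsf P_{\varphi_j}\|\mathsf P_0)\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega_j^2\mid\omega_{-j}^1)\,\|\,\mathsf Q_j\big)\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega_j^2\mid\omega^1)\,\|\,\mathsf Q_j\big).$$

*Step 3: summation.* The sets $D_j$ are disjoint, and divergence from a product measure is superadditive over the coordinates. The sum of the right-hand sides is therefore at most $2\,\mathbb E\,\mathrm{KL}(\mathrm{law}(\omega^2\mid\omega^1)\|\mathsf Q)$. By the chain rule and (13), this is at most $2h^{-k}$. ∎

**Proof of Theorem 5.** A Poisson sample of mean size $2n$ contains at least $n$ points with probability at least $1-e^{-cn}$, and any estimator can be applied to $n$ of them chosen at random. It therefore suffices to show that, in the Poisson model and under some prior, every estimator has loss of at least the claimed order with probability at least $1/4$. Throughout, $a$ is a constant so small that all functions used have $C^\beta$ norm at most $a_0$.

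(ii) and (iii). Let $\varphi$ be a constant vector of length $a_0/2$. Take $g$ from Proposition 10, with $a$ so small that $\|g\|_{C^\beta}\le a_0/4$. By Lemma 9(i), $\mathrm{TV}(\mathsf P_\varphi,\mathsf P_{-\varphi})\le1/2$. Every test between these two laws thus has average error probability at least $1/4$. By (3), the two families of manifolds are at Hausdorff distance at least $c$ from each other. This proves both claims.

(i) We first show that $\mathcal R(n,m)\ge c\psi(m)$. Put $\bar m=\max(m,3)$ and $H^k=c'\log\bar m/\bar m$. Consider the manifolds given by $\sum_j\iota_j\varphi_j$, with $\varphi_j$ as in (5) and independent fair bits $\iota_j$. By (3), distinct bit strings give manifolds at distance at least $cH^\beta$.

For small $c'$ we have $J\ge\bar m^{1/2}$, and each $D_j$ contains no point of $\mathcal X$ with probability at least $\bar m^{-1/2}$, independently over $j$. So some $D_j$ is empty with probability at least $1-1/e$. Given $\mathcal X$, the data are independent of the bit of the first empty set. Every estimate of the bit string is thus wrong with probability at least $(1-1/e)/2>1/4$, which gives the bound $cH^\beta\ge c\psi(m)$.

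This proves (i) if $k\le\beta r$. It also proves (i) if $m>n/2$, since then $N\asymp m$. In the remaining case put $N_1=(m^2/n)^{k/(k-\beta r)}$. As $\psi(N)=\max\{\psi(m),\psi(N_1)\}$, it remains to prove the bound $c\psi(N_1)$.

Let $h$ be the largest dyadic number not exceeding $c''\min(1,N_1^{-1/k})$, and let $H^k=c'h^k\log(1/h)$. We choose $c'$ small first, and then $c''$. Proposition 11 applies and gives
$$\frac1J\sum_{j=1}^J\mathrm{KL}(\mathsf P_{\varphi_j}\|\mathsf P_0)\le C(H/h)^k=Cc'\log(1/h)\le\frac14\log J .$$
By Fano's inequality, every estimate of a uniformly distributed index $j$ is wrong with probability at least $3/4-\log2/\log J\ge1/2$.

For small $c''$ the ratio $H/h$ is large. For $i\ne j$ and any two realizations $g,\tilde g$ of (4), we then have
$$\sup_{\mathbb S}|(g+\varphi_i)-(\tilde g+\varphi_j)|\ge aH^\beta-2Cah^\beta\ge aH^\beta/2 .$$
By (3), an estimate within $cH^\beta$ of the manifold identifies $j$. Since $H^\beta\ge c\psi(N_1)$, the proof is complete. ∎
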